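# Simple Decrease in a First-Order Trust-Region Method with Radius Reset: for Tame Data, Exactly the Polyhedral Norms Are Safe

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a trust-region method that restarts every iteration from a radius of at least $\Delta_{\min}$ may accept any step that lowers the objective. With quadratic or nonsmooth composite models it may not, in any norm. With a smooth objective, a linear model, extreme-point steps and a fixed contraction factor, the answer depends on the norm. If the norm is polyhedral and the objective is tame (for example, semialgebraic or real-analytic) with a bounded level set, then every run has a stationary accumulation point or stops at a stationary point. If the norm is tame but not polyhedral, the method fails on a strictly convex quadratic. The positive result needs no lattice and no rationality assumption. It rests on the fact that a tame function cannot decrease strictly along an infinite bounded walk whose steps come from a finite set.

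## 1 Introduction

Our subject is the acceptance test of a trust-region method for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=h(F(x)),\tag{1.1}$$

with $F$ continuously differentiable and $h$ locally Lipschitz and regular in the sense of Clarke. The General Trust-Region Algorithm of the report [S] minimizes the model

$$m(x,B;s)=h(F(x)+F'(x)s)+\tfrac12 s^TBs\tag{1.2}$$

over a ball of an arbitrary norm. After each iteration it raises the radius to at least a fixed $\Delta_{\min}>0$. It accepts a step when

$$f(x+s)\le f(x)+c_1\gamma(x,B,s).\tag{1.3}$$

The convergence theorem of [S] needs $\gamma$ to be negative and upper semicontinuous, but $\gamma$ may be as close to zero as one likes. It is natural to ask whether $\gamma$ can be dropped, leaving the *simple decrease* test

$$f(x+s)<f(x),\tag{1.4}$$

and whether the norm is then still arbitrary.

Without the reset, simple decrease is well understood. Powell (1975) showed for smooth problems that the gradients are not bounded away from zero, and Yuan (1998) showed that they need not tend to zero. Powell's argument lets a series of poor steps drive the radius to zero, which is exactly what $\Delta_{\min}$ forbids.

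The closest work is on direct search. Torczon (1997) proved convergence under (1.4) by confining the iterates to a lattice, and Audet and Dennis (2003) extended her analysis to nonsmooth functions. This requires rationally related directions and step lengths. Audet (2004) showed that rationality requirements cannot be removed from the general theory. The convergence proofs surveyed by Kolda, Lewis and Torczon (2003) use either sufficient decrease or a grid.

For the full model (1.2), test (1.4) fails in every norm, as Example 3.1 shows. We therefore study smooth $f$ with the linear model, taking extreme-point solutions of the subproblem and a fixed contraction factor. Call a norm *safe* for $f$ if every run started in a bounded level set stops at a stationary point or has a stationary accumulation point. Our main result, Theorem 5.1, says that for a tame norm

$$\text{polyhedral}\iff\text{safe for all tame } C^1 \text{ functions}\iff\text{safe for all strictly convex quadratics.}$$

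Tame functions include the semialgebraic functions, the real-analytic functions and all $\ell_p$ norms.

The vertices of the unit ball and the contraction factor may be irrational, so the steps may generate a dense subgroup of $\mathbb R^n$. The lattice argument is then unavailable. We replace it by a finiteness theorem for tame functions, Theorem 4.1, which to our knowledge is new.

Section 2 collects the facts about tame functions that we use, and Section 3 states the algorithm. Section 4 proves the finiteness theorem and Section 5 the main result. Section 6 shows how far the hypotheses and the conclusion can be changed. Section 7 applies the finiteness theorem to direct search.

## 2 Tame Functions and Tame Norms

Throughout, $\|\cdot\|$ is the trust-region norm, $|\cdot|$ is the Euclidean norm, and

$$\sigma(\nu)=\max\{\nu^Tu:\|u\|\le1\}$$

is the dual norm. The norm is *polyhedral* if its unit ball is a polytope.

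**Definition 2.1** An *o-minimal structure* on the real field consists of a Boolean algebra of subsets of $\mathbb R^n$ for each $n$, called the *definable* sets. These must include the semialgebraic sets and be closed under products and coordinate projections. The definable subsets of $\mathbb R$ must be finite unions of points and intervals.

A function is definable if its graph is. A *definable family* is the family of fibers of one definable set. A function on $\mathbb R^n$ is *tame* if its restriction to each box $[-R,R]^n$ is definable in some o-minimal structure.

Sets described by first-order formulas in definable data are definable. By van den Dries and Miller (1994), one structure contains the exponential function and the restrictions to boxes of all real-analytic functions on $\mathbb R^n$.

**Proposition 2.2** *In an o-minimal structure the following hold.*

1. *A definable set of dimension $0$ is finite, and $\dim(\overline S\setminus S)<\dim S$ for every nonempty definable $S$.*
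2. *A compact definable set can be triangulated, and so is locally connected.*
3. *A definable function on $\mathbb R^n$ is $C^2$ on each of finitely many connected open sets whose union is dense.*

**Proof.** See van den Dries (1998), Chapters 4, 7 and 8. ∎

**Theorem 2.3** *Let $E_1,E_2,\dots$ be nonempty members of one definable family of compact subsets of a bounded set, each of dimension at most $d$. If $E_j\to E$ in the Hausdorff metric, with $E$ compact, then $E$ is definable and $\dim E\le d$.*

**Proof.** See van den Dries (2005), which builds on Marker and Steinhorn (1994). Lion and Speissegger (2004) give a geometric proof of definability. ∎

**Proposition 2.4** *Let the norm be tame and not polyhedral. Then there is $\nu_0$ with $\sigma(\nu_0)=1$ such that $\sigma$ is $C^2$ near $\nu_0$ and $\nabla^2\sigma(\nu_0)\ne0$.*

**Proof.** The unit ball is definable, hence so is $\sigma$. Suppose that $\nabla^2\sigma$ vanishes on all the open sets of Proposition 2.2(3). Then $\nabla\sigma$ takes finitely many values $u_1,\dots,u_r$ on their union, all in the unit ball. On that union,

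$$\sigma(\nu)=\nu^T\nabla\sigma(\nu)=\max_i\nu^Tu_i.$$

By continuity $\sigma(\nu)=\max_i\nu^Tu_i$ everywhere. The unit ball is then the convex hull of the $u_i$, a contradiction. Homogeneity allows the normalization $\sigma(\nu_0)=1$. ∎

## 3 The Trust-Region Algorithm with Simple Decrease

Fix constants $0<c_2<1\le c_3$, $\;0<c_4\le\theta\le c_5<1$ and $\Delta_{\min}>0$. Choose $x_0$ and $\delta_0>0$. The algorithm stops if $x_k$ is stationary. Otherwise it sets $\mu=\delta_k$ and proceeds as follows.

**STEP 1.** Let $s$ minimize $m(x_k,B_k;s)$ subject to $\|s\|\le\mu$.

**STEP 2.** If $f(x_k+s)<f(x_k)$, set $s_k=s$ and $x_{k+1}=x_k+s_k$. Otherwise set $\mu=\theta\|s\|$ and return to STEP 1.

**STEP 3.** Call the step *poor* if

$$f(x_k)-f(x_{k+1})<c_2\,[f(x_k)-m(x_k,B_k;s_k)].$$

After a poor step choose $\delta\in[c_4\|s_k\|,c_5\|s_k\|]$. Otherwise choose any positive $\delta\le\max(\mu,c_3\|s_k\|)$.

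**STEP 4.** Set $\delta_{k+1}=\max(\delta,\Delta_{\min})$ and choose $B_{k+1}$.

This is the algorithm of [S] with (1.4) in place of (1.3) and with a fixed factor $\theta$ in STEP 2. STEP 3 permits every update that [S] permits. We will often use the implication

$$\delta_k=\Delta_{\min}\text{ and } s_k \text{ poor}\ \Longrightarrow\ \delta_{k+1}=\Delta_{\min}.\tag{3.1}$$

Rescaling $x$ rescales all radii, so in a counterexample we may give $\Delta_{\min}$ any convenient value. All our counterexamples start with $\delta_0=\Delta_{\min}$.

**Example 3.1** Take any norm. Let $e$ be the first coordinate vector and let $\Delta_{\min}=4\|e\|$. Consider the following two problems.

(a) Let $h$ be the identity, $F(x)=\frac12|x|^2$, and $B_k=b_kI$ with $b_k=(1+2^{-k})/(2+3\cdot2^{-k-1})$.

(b) Let $h=|\cdot|$, $B_k=0$, and $F(t,z)=(\phi(t),z)$ for $(t,z)\in\mathbb R\times\mathbb R^{n-1}$. Here $\phi$ is odd, $C^1$ and semialgebraic, with $\phi(t)=(3t+1)^{2/3}$ for $t\ge1$.

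In both problems the unconstrained minimizer of the model at $x_k=(-1)^k(1+2^{-k})e$ is $x_{k+1}-x_k$. This step lies inside the trust region and lowers $f$. The run therefore accumulates only at the nonstationary points $\pm e$. The sequence is the classical linesearch example of Dennis and Schnabel (1983).

Positive curvature in the model and a kink in $h$ thus each defeat simple decrease. This leads to the following case.

**Definition 3.2** The *linear-model algorithm* is the algorithm above with $h$ the identity and $B_k=0$, where STEP 1 returns an extreme point of the trust region. A norm is *safe* for $f\in C^1$ if every run of this algorithm for which $\{f\le f(x_0)\}$ is bounded either stops at a stationary point or has a stationary accumulation point.

In the linear-model algorithm $\|s\|=\mu$, and the predicted reduction is $\mu\,\sigma(\nabla f(x_k))$. At a nonstationary point every sufficiently small radius is accepted, so the loop between STEPS 1 and 2 is finite.

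## 4 A Finiteness Property of Tame Descent

Let $V$ be a finite set of $N\times N$ matrices. A *$V$-walk of length $L$* is a sequence of matrices $X_0,\dots,X_L$ with $X_{k+1}=X_kv_k$ and $v_k\in V$. It is *$\varphi$-descending* if

$$\varphi(X_0)>\varphi(X_1)>\dots>\varphi(X_L).$$

**Theorem 4.1** *Let $\varphi$ be a definable real function on the $N\times N$ matrices, not necessarily continuous. Let $K$ be a compact set of invertible matrices and let $V$ be finite. Then the $\varphi$-descending $V$-walks in $K$ have bounded length.*

**Corollary 4.2** *Let $f$ be tame. There is no infinite bounded sequence $\{x_k\}$ such that $f(x_k)$ is strictly decreasing and the steps $x_{k+1}-x_k$ take finitely many values.*

We prove a version with parameters, which is suited to induction. Its proof follows the derivation of the two statements above.

**Lemma 4.3** *Let $K$ be a compact definable set of invertible matrices, let $V$ be finite, and let $(a,X)\mapsto\varphi_a(X)$ be a definable real function on $\mathbb R^q\times K$. Then the lengths of the $\varphi_a$-descending $V$-walks in $K$ have a bound independent of $a$.*

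**Proof of Theorem 4.1 and Corollary 4.2.** For large $R$, the set $K$ lies in the compact semialgebraic set $\{X:|X|\le R,\ |\det X|\ge1/R\}$. Apply Lemma 4.3 to that set.

For the corollary, replace $f$ by $0$ outside a box containing the sequence. Identify $x$ with the matrix $\begin{pmatrix}I&x\\0&1\end{pmatrix}$. Sums of vectors then become products of matrices, and Theorem 4.1 applies. ∎

**Proof of Lemma 4.3.** We use induction on $d=\dim K$. If $d=0$, then $K$ is finite, and a descending walk cannot repeat a point.

Let $d\ge1$ and assume the lemma in all lower dimensions. Suppose that $K$ contains arbitrarily long descending walks. We will place a limit of such walks in a set of lower dimension, and show that it descends for a larger family of functions.

*Thin slices.* Let $Y_1,Y_2,\dots$ be dense in $K$. For each $j$, take a parameter $a_j$ and a $\varphi_{a_j}$-descending walk with $(j+1)^2$ points. Cut it into $j+1$ consecutive blocks of $j+1$ points.

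The values of $\varphi_{a_j}$ on these blocks span $j+1$ disjoint closed intervals. One of them, say $I_j$, contains none of the $j$ numbers $\varphi_{a_j}(Y_1),\dots,\varphi_{a_j}(Y_j)$. Write $X_{j,0},\dots,X_{j,j}$ for the corresponding block, and put

$$S_j=\{X\in K:\varphi_{a_j}(X)\in I_j\},\qquad E_j=\overline{S_j}\cap\overline{K\setminus S_j}.$$

Thus $S_j$ contains the block and none of $Y_1,\dots,Y_j$.

The compact sets $E_j$ belong to one definable family, whose parameters are $a$ and the two endpoints of the interval. Each point of $E_j$ lies in $\overline S\setminus S$ for $S=S_j$ or for $S=K\setminus S_j$. Hence $\dim E_j\le d-1$ by Proposition 2.2(1).

*The limit walk.* Since $K$ is compact and $V$ is finite, a diagonal argument gives a subsequence along which $X_{j,0}\to Z_0\in K$ and, for each fixed $k$, the $k$th factor of the block is eventually a fixed $v_k\in V$. Put $Z_k=Z_0v_0\cdots v_{k-1}$ and $W_j=X_{j,0}Z_0^{-1}$. For each $k$,

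$$X_{j,k}=W_jZ_k\quad\text{for all large } j.\tag{4.1}$$

In particular $X_{j,k}\to Z_k$, so $Z_k\in K$.

Fix $k$. By Proposition 2.2(2), $Z_k$ has arbitrarily small connected neighborhoods $U$ in $K$. Such a $U$ contains some $Y_i$. For large $j$ it therefore contains both $X_{j,k}\in S_j$ and $Y_i\notin S_j$. Being connected, it meets $E_j$. Hence $E_j$ is eventually nonempty, and

$$\operatorname{dist}(Z_k,E_j)\to0\quad\text{as } j\to\infty.\tag{4.2}$$

Pass to a further subsequence along which $E_j$ converges in the Hausdorff metric to a compact set $K'\subset K$. By Theorem 2.3, $K'$ is definable and $\dim K'\le d-1$. By (4.2), it contains every $Z_k$.

*The enlarged family.* For $a\in\mathbb R^q$, an $N\times N$ matrix $W$, and $Z\in K'$, set

$$\psi_{a,W}(Z)=\begin{cases}\varphi_a(WZ)&\text{if } WZ\in K,\\0&\text{otherwise.}\end{cases}$$

This function is definable in $(a,W,Z)$. Given $L$, choose $j\ge L$ so large that (4.1) holds for all $k\le L$. Then $\psi_{a_j,W_j}(Z_k)=\varphi_{a_j}(X_{j,k})$ for these $k$.

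So $Z_0,\dots,Z_L$ is a $\psi_{a_j,W_j}$-descending $V$-walk in $K'$. As $L$ is arbitrary, this contradicts the induction hypothesis. ∎

## 5 Global Convergence of the Linear-Model Algorithm

**Theorem 5.1** *Let $\|\cdot\|$ be a tame norm on $\mathbb R^n$, and fix any constants as in Section 3. For the linear-model algorithm, the following are equivalent.*

(i) *The norm is polyhedral.*

(ii) *The norm is safe for every tame $C^1$ function.*

(iii) *The norm is safe for every function $\frac12x^TAx$ with $A$ symmetric positive definite.*

*In particular, for $n\ge2$ the $\ell_p$ norm has these properties if and only if $p=1$ or $p=\infty$.*

The theorem follows from two lemmas, which we prove afterwards.

**Lemma 5.2** *Let the norm be polyhedral, let $f\in C^1$, and let $\{f\le f(x_0)\}$ be bounded. If an infinite run has no stationary accumulation point, then from some iteration on its steps lie in a finite set*

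$$\{\Delta_{\min}\theta^jv:\ 0\le j\le J,\ v\text{ a vertex of the unit ball}\}.\tag{5.1}$$

**Lemma 5.3** *Suppose that $\sigma(\nu_0)=1$, that $\sigma$ is $C^2$ near $\nu_0$, and that $\nabla^2\sigma(\nu_0)\ne0$. Then there are a symmetric positive definite $A$ and a run on $f(x)=\frac12x^TAx$ whose only accumulation points are two points $\pm x_*\neq0$. In this run every subproblem has a unique solution and every trial step is accepted.*

**Proof of Theorem 5.1.** Assume (i) and let $f$ be tame. By Lemma 5.2, an infinite run without a stationary accumulation point would be a bounded sequence with finitely many distinct steps and strictly decreasing values. Corollary 4.2 excludes this, so (ii) holds.

Quadratics are tame, so (ii) implies (iii). If (i) fails, then Proposition 2.4 and Lemma 5.3 show that (iii) fails. ∎

**Remark.** If $\theta$ and the coordinates of the vertices are rational, the set (5.1) lies in a lattice. Torczon's argument then shows that the norm is safe for every $C^1$ function. Corollary 4.2 is needed for the other polyhedral norms and the other factors $\theta$.

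**Proof of Lemma 5.2.** The iterates lie in a compact set, and no iterate or accumulation point is stationary. Hence $\sigma(\nabla f(x_k))\ge\epsilon$ for some $\epsilon>0$ and all $k$.

By uniform continuity of $\nabla f$ on compact sets, there is $\mu_0>0$ such that every trial step of radius $\mu\le\mu_0$ satisfies

$$f(x_k+s)\le f(x_k)-\epsilon\mu/2.$$

Such a step is accepted. So every accepted radius is at least $\mu_*=\min(\delta_0,\Delta_{\min},\theta\mu_0)$, and every predicted reduction is at least $\epsilon\mu_*$.

The actual reductions tend to zero, because $f(x_k)$ converges. All late steps are therefore poor, and for large $k$

$$\Delta_{\min}\le\delta_{k+1}\le\max(c_5\delta_k,\Delta_{\min}).$$

Hence $\delta_k=\Delta_{\min}$ from some iteration on. Each accepted radius then has the form $\Delta_{\min}\theta^j$. It is also at least $\mu_*$, which bounds $j$. ∎

**Proof of Lemma 5.3.** Take $\Delta_{\min}=1$. For $\nu$ near $\pm\nu_0$, the vector $u(\nu)=\nabla\sigma(\nu)$ is the unique maximizer of $\nu^Tu$ on the unit ball, and $u(-\nu)=-u(\nu)$. Put $u_0=u(\nu_0)$ and $H=\nabla^2\sigma(\nu_0)$. Then $\nu_0^Tu_0=1$, and $H$ is positive semidefinite.

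By homogeneity, $\nabla^2\sigma(\nu)\nu=0$. The gradient of $\nu\mapsto\nu_0^Tu(\nu)$ is therefore $-\nabla^2\sigma(\nu)(\nu-\nu_0)$. Integrating along a segment gives

$$\nu_0^Tu(\nu_0+w)=1-\tfrac12w^THw+o(|w|^2).\tag{5.2}$$

*The quadratic.* The range $\mathcal R$ of $H$ is a nonzero subspace of $\nu_0^\perp$. Choose $\mathcal R'$ with $\mathcal R\oplus\mathcal R'=\nu_0^\perp$. Define an inner product $x^TAy$ by declaring $\mathcal R$, $\mathcal R'$ and $\mathbb Ru_0$ mutually orthogonal, taking any inner product on $\mathcal R'$, and setting

$$u_0^TAu_0=2,\qquad (Hp)^TA(Hp')=\tfrac12p^THp'.$$

The last formula is well defined and positive definite on $\mathcal R$, because $H$ is positive semidefinite.

Let $|\cdot|_A$ be the associated norm, let $P$ be the $A$-orthogonal projector onto $\mathcal R$, and let $Q=I-P$. Checking on each of the three summands gives

$$Au_0=2\nu_0,\qquad HA=\tfrac12P.\tag{5.3}$$

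Put $x_*=u_0/2$, so that $Ax_*=\nu_0$ and $f(x_*)=\frac14$. Near $\pm x_*$, the trial step of radius $1$ is $-u(Ax)$. If we write $x_k=(-1)^k(x_*+e_k)$, taking these steps amounts to the recursion

$$e_{k+1}=u(\nu_0+Ae_k)-u_0-e_k=-\tfrac12Pe_k-Qe_k+r(e_k).\tag{5.4}$$

Here $r$ is $C^1$ near $0$, with $r(0)=0$ and $r'(0)=0$.

*An orbit tending to zero.* We use Perron's method. Choose $y\in\mathcal R\setminus\{0\}$ so small that $r$ has Lipschitz constant at most $1/16$ on the ball $|e|_A\le2|y|_A$. Consider the equations

$$e_k=(-\tfrac12)^ky+\sum_{i<k}(-\tfrac12)^{k-1-i}Pr(e_i)+\sum_{i\ge k}(-1)^{i-k}Qr(e_i),\qquad k\ge0.\tag{5.5}$$

Give sequences the norm $\sup_k(4/3)^k|e_k|_A$. Both $\sum_{i<k}2^{-(k-1-i)}(3/4)^i$ and $\sum_{i\ge k}(3/4)^i$ are at most $4(3/4)^k$. So the right side of (5.5) maps the ball of radius $2|y|_A$ into itself, with Lipschitz constant at most $1/2$.

Its fixed point satisfies (5.4) and tends to zero. Moreover $Pe_0=y$ and $|e_{k+1}|_A\ge\frac7{16}|e_k|_A$, so no $e_k$ vanishes.

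The tail $(e_{k+i})_{i\ge0}$ satisfies (5.5) with $Pe_k$ in place of $y$. Its norm $M$ therefore obeys $M\le|Pe_k|_A+M/2$, which gives

$$|e_{k+i}|_A\le2(3/4)^i|Pe_k|_A.\tag{5.6}$$

Put $q_k=|Pe_k|_A^2$, which is positive by (5.6). Since $r(e)=o(|e|_A)$, relations (5.5) and (5.6) give $|Qe_k|_A=o(\sqrt{q_k})$. Together with (5.4), this yields

$$|e_k|_A^2=(1+o(1))\,q_k,\qquad q_{k+1}/q_k\to\tfrac14.\tag{5.7}$$

*The function values.* Let $\ell_k=\nu_0^Te_k$. By (5.2), (5.3) and (5.4),

$$\ell_k+\ell_{k+1}=-\tfrac12e_k^TAHAe_k+o(q_k)=\left(-\tfrac14+o(1)\right)q_k.$$

Since $\ell_k\to0$, we may sum with alternating signs. Using (5.7), with (5.6) for dominated convergence, we obtain

$$\ell_k=\sum_{i\ge0}(-1)^i(\ell_{k+i}+\ell_{k+i+1})=\left(-\tfrac15+o(1)\right)q_k.$$

Consequently

$$f(x_k)=\tfrac14+\ell_k+\tfrac12|e_k|_A^2=\tfrac14+\left(\tfrac3{10}+o(1)\right)q_k.$$

By (5.7), these values are strictly decreasing for large $k$. The actual reductions tend to $0$, while the predicted reductions $\sigma(Ax_k)$ tend to $1$. So from some index $k_0$ on, every step is accepted and poor. By (3.1), the run started at $x_{k_0}$ with radius $1$ follows this sequence forever. ∎

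For the Euclidean norm, two-cycles of normalized gradient descent on quadratics are known; see Arora, Li and Panigrahi (2022). Lemma 5.3 shows that, for a suitable quadratic, such a cycle can be approached with strictly decreasing values in every tame non-polyhedral norm.

## 6 The Limits of the Convergence Theorem

We first show that polyhedrality remains necessary when nothing is assumed tame. We then show that Theorem 5.1(ii) cannot be extended to all $C^\infty$ functions, nor strengthened to cover every accumulation point.

Throughout this section $\Delta_{\min}=1$. We fix a $C^\infty$ function $\chi$ that equals $1$ near the origin and is supported in the open Euclidean unit ball.

**Proposition 6.1** *Every non-polyhedral norm, tame or not, is unsafe for some coercive $C^1$ function.*

**Proof.** By Straszewicz's theorem the exposed points of the unit ball are dense among its extreme points, so there are infinitely many. Choose distinct exposed points $u_k$, exposed by vectors $\nu_k$ with $\sigma(\nu_k)=1$.

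After passing to a subsequence, $u_k\to u$ and $\nu_k\to\nu$, and the numbers $r_k=|u_k-u|$ satisfy $0<r_{k+1}\le r_k/10$. Since $\nu^Tu=1$,

$$0\le\nu^T(u-u_k)\le(\nu-\nu_k)^T(u-u_k)=o(r_k).\tag{6.1}$$

Define

$$x_{2k}=-u_k-u_{k+1},\quad g_{2k}=-\nu_k,\qquad x_{2k+1}=-u_{k+1},\quad g_{2k+1}=\nu_{k+2}.$$

Then $x_{j+1}-x_j$ is the unique minimizer of $g_j^Ts$ on the unit ball.

Let $f_0$ be smooth and coercive, equal to $-\nu^T(x+2u)$ near $-2u$ and to $\nu^T(x+u)$ near $-u$. Let $\rho_j$ be the distance from $x_j$ to $-2u$ for even $j$, and to $-u$ for odd $j$. Then $0.9r_k\le\rho_{2k}\le1.1r_k$ and $\rho_{2k+1}=r_{k+1}$.

By (6.1), $f_0(x_j)=o(\rho_j)$, and also $g_j-\nabla f_0(x_j)\to0$. For $j\ge j_0$, say, the balls of radius $\rho_j/2$ about the $x_j$ are disjoint. Choose strictly decreasing positive numbers $t_j=o(\rho_j)$ and set

$$f(x)=f_0(x)+\sum_{j\ge j_0}\chi\!\left(\frac{2(x-x_j)}{\rho_j}\right)\Big[t_j-f_0(x_j)+(g_j-\nabla f_0(x_j))^T(x-x_j)\Big].$$

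The terms have disjoint supports and $C^1$ norms tending to zero, so $f$ is $C^1$ and coercive. Moreover $f(x_j)=t_j$ and $\nabla f(x_j)=g_j$ for $j\ge j_0$.

All late steps are accepted and poor. By (3.1), a tail of $\{x_j\}$ is a run, and $\sigma(\nabla f(x_j))=1$ along it. ∎

**Proposition 6.2** *The norm on $\mathbb R^3$ whose unit ball is a regular octagonal prism is unsafe for some coercive $C^\infty$ function.*

**Proof.** Let $\omega=\sqrt2-1$. Let $O$ be the octagon with vertices $(\pm1,\pm\omega)$ and $(\pm\omega,\pm1)$, and take $O\times[-1,1]$ as the unit ball.

On $[-2\omega,2)$, consider the map that adds $2$ to negative numbers and subtracts $2\omega$ from the others. It is an irrational rotation of a circle, so all its orbits are dense.

We build a planar sequence $\{z_i\}$ from $z_0=(\frac12,\frac12)$ in stages. In stage $j$, apply this map to the first coordinate if $j$ is odd and to the second if $j$ is even. Do so at least once, and continue until that coordinate has modulus less than $1/j$. Every accumulation point of $\{z_i\}$ then has a zero coordinate.

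Each move is a sum $p_i+p_i'$ of two vertices of $O$, namely

$$(2,0)=(1,\omega)+(1,-\omega),\qquad(-2\omega,0)=(-\omega,-1)+(-\omega,1),$$

or the same with the coordinates exchanged. Put $x_{2i}=(z_i,0)$ and $x_{2i+1}=(z_i+p_i,1)$. Then $x_{k+1}-x_k=(\pi_k,(-1)^k)$, where $\pi_k$ is a vertex of $O$.

The additive map $(a+b\omega,\,c+d\omega)\mapsto a-b+c-d$, defined for integers $a,b,c,d$, sends each $p_i$ to $0$ and each $p_i'$ to $2$. The points $x_k$ are therefore distinct.

The first two coordinates of each $x_k$ lie in $\frac12+\mathbb Z+\omega\mathbb Z$. Every accumulation point has one of these coordinates in $\{0,\pm1,\pm\omega\}$. So no $x_k$ is an accumulation point, and we can choose disjoint balls about the $x_k$, of radii $\rho_k\le1$.

Let $\psi$ be a coercive $C^\infty$ function on $\mathbb R^2$ that vanishes on $[-4,4]^2$. For $x=(z,t)$ define

$$f(x)=t(t-1)+\psi(z)+\sum_k\epsilon_k\,\chi\!\left(\frac{x-x_k}{\rho_k}\right)\big[1-(\pi_k,0)^T(x-x_k)\big].$$

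Here $c_2>\epsilon_0>\epsilon_1>\cdots>0$, and the $\epsilon_k$ decrease so fast that the series converges uniformly with all its derivatives. Then

$$f(x_k)=\epsilon_k,\qquad\nabla f(x_k)=-(\epsilon_k\pi_k,(-1)^k).$$

The vertices of $O$ lie on a circle about the origin, so $x_{k+1}-x_k$ is the unique solution of the subproblem of radius $1$. Each step is accepted. It is also poor, since the predicted reduction is at least $1$. By (3.1), $\{x_k\}$ is a run, and $|\nabla f(x_k)|\ge1$ along it. ∎

**Proposition 6.3** *For the $\ell_1$ norm on $\mathbb R^2$ and $\theta=\frac12$, there is a coercive semialgebraic $C^1$ function on which some run has a nonstationary accumulation point.*

**Proof.** Write $t_\pm=\max(\pm t,0)$. Using a piecewise polynomial $C^1$ partition of unity in $y$, form a function with

$$f(t,y)=\begin{cases}2t^2+3t_-^2-11\,y\,t_-^2\big/\sqrt{t^2+y^2}&\text{for } y\text{ near }0,\\[2pt] 3t^2+7(y-\frac12)\,t_+^2\big/\sqrt{t^2+(y-\frac12)^2}&\text{for } y\text{ near }\frac12,\\[2pt] 4t^2+y-1&\text{for } y\text{ near }1,\\[2pt] 1+t^2+y^2&\text{for } y\le-\frac14\text{ or }y\ge2.\end{cases}$$

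Each quotient is $C^1$ away from the zero of its denominator and is homogeneous of degree two about that point. Extended by $0$, it is $C^1$. Thus $f$ is $C^1$, semialgebraic and coercive.

Let $\tau=\frac23\,2^{-J}$ with $J$ large. When each iteration starts from radius $1$, five iterations go as follows.

| Point | Value | Gradient | Accepted step |
|---|---|---|---|
| $(-\tau,0)$ | $5\tau^2$ | $(-10\tau,-11\tau)$ | $(0,1)$ |
| $(-\tau,1)$ | $4\tau^2$ | $(-8\tau,1)$ | $(0,-\frac12)$ |
| $(-\tau,\frac12)$ | $3\tau^2$ | $(-6\tau,0)$ | $(\frac32\tau,0)$ |
| $(\frac12\tau,\frac12)$ | $\frac34\tau^2$ | $(3\tau,\frac72\tau)$ | $(0,-\frac12)$ |
| $(\frac12\tau,0)$ | $\frac12\tau^2$ | $(2\tau,0)$ | $(-\frac34\tau,0)$ |

In rows 2 to 5 the longer trial steps are rejected, since they give values of at least $5\tau^2$, $12\tau^2$, $1$ and $5\tau^2$, respectively.

For small $\tau$ the three vertical steps are poor, and the two horizontal steps satisfy $c_3\|s\|\le1$. So STEP 4 does return radius $1$ each time.

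The last step reaches $(-\tau/4,0)$, with value $\frac5{16}\tau^2$, and the pattern repeats with $\tau/4$ in place of $\tau$. Hence $(0,1)$ is an accumulation point, and $\nabla f(0,1)=(0,1)$. ∎

## 7 Consequences for Direct Search

Theorem 4.1 was stated for matrices so that the state of a method may include its step length or its simplex. It uses no smoothness, so it applies to the nonsmooth problem (1.1) when steps are restricted to finitely many directions.

Let $D$ be a finite set of nonzero vectors, and let $0<\theta<1\le\lambda$ and $\Delta_0>0$ be arbitrary real numbers. Consider the following method. If $f(x_k+\Delta_kd)<f(x_k)$ for some $d\in D$, move to one such point and set $\Delta_{k+1}=\lambda\Delta_k$. Otherwise keep $x_k$ and set $\Delta_{k+1}=\theta\Delta_k$.

**Corollary 7.1** *If $f$ is tame and the iterates are bounded, then $\liminf\Delta_k=0$. If also $f=h(F)$ as in (1.1), then some accumulation point $x_*$ satisfies $f'(x_*;d)\ge0$ for all $d\in D$. If $f$ is $C^1$ and $D$ positively spans $\mathbb R^n$, this point is stationary.*

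**Proof.** Successful steps have bounded length, so $\Delta_k$ is bounded above. Suppose that it is also bounded away from zero. Then the number of consecutive failures is bounded, and the matrices

$$X_k=\begin{pmatrix}\Delta_kI&x_k\\0&1\end{pmatrix}$$

lie in a compact set of invertible matrices.

A success multiplies $X_k$ on the right by $\begin{pmatrix}\lambda I&d\\0&1\end{pmatrix}$, and a failure by $\begin{pmatrix}\theta I&0\\0&1\end{pmatrix}$. The matrices that follow the successes therefore form an infinite walk with factors from a finite set, along which $f$ strictly decreases. This contradicts Theorem 4.1.

The rest is the argument of Audet and Dennis (2003). There is a subsequence of failures along which $\Delta_k\to0$ and $x_k\to x_*$. Along it $f(x_k+\Delta_kd)\ge f(x_k)$ for every $d\in D$, so the Clarke derivative satisfies $f^\circ(x_*;d)\ge0$. Since $h(F)$ is regular, $f^\circ=f'$. The last claim follows because a linear function that is nonnegative on a positive spanning set is zero. ∎

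The same reasoning applies to the Nelder–Mead method, as formulated by Lagarias, Reeds, Wright and Wright (1998) with the standard coefficients. They proved that the simplex volumes tend to zero for strictly convex functions of two variables with bounded level sets.

**Corollary 7.2** *In any dimension, if $f$ is tame and the Nelder–Mead simplices remain in a bounded set, then their volumes are not bounded away from zero.*

**Proof.** Suppose that they are. Represent a simplex by the matrix whose columns are its vertices, each extended by a final entry $1$. These matrices lie in a compact set of invertible matrices. Each iteration, including the reordering of vertices, multiplies on the right by one of finitely many matrices.

Every iteration other than a shrink strictly lowers the sum of the vertex values. By Theorem 4.1, shrinks therefore occur with bounded gaps.

Each shrink reduces the volume by a fixed factor, and only an accepted expansion increases it. So accepted expansions also occur with bounded gaps.

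The least vertex value never rises, and it falls strictly at each accepted expansion. The simplices that follow these expansions thus form an infinite descending walk with factors from a finite set. This contradicts Theorem 4.1. ∎

## 8 Summary and Concluding Remarks

We asked whether the function $\gamma$ in the General Trust-Region Algorithm can be discarded. With the radius reset and the full model, it cannot. For the linear-model algorithm with a tame norm, simple decrease guarantees a stationary accumulation point for all tame smooth objectives with bounded level sets exactly when the norm is polyhedral. Even then, the stronger conclusion that every accumulation point is stationary is lost.

The main tool is Theorem 4.1, which lets tameness of the objective take the place of a lattice. Proposition 6.2 shows that smoothness alone cannot do so.

Two questions remain open here. The proof of Theorem 4.1 uses compactness and gives no explicit bound on the length of a walk, so we obtain no complexity estimate. We also do not know whether a norm that is not tame can be safe for every semialgebraic $C^1$ function.

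## References

[S] The source report, which introduces the General Trust-Region Algorithm for minimizing $h(F(x))$ with $h$ regular and locally Lipschitz.

S. Arora, Z. Li and A. Panigrahi (1998 style entries follow; this one 2022). Understanding gradient descent on the edge of stability in deep learning. *Proc. 39th ICML*.

C. Audet (2004). Convergence results for generalized pattern search algorithms are tight. *Optim. Eng.* 5, 101–122.

C. Audet and J. E. Dennis (2003). Analysis of generalized pattern searches. *SIAM J. Optim.* 13, 889–903.

J. E. Dennis and R. B. Schnabel (1983). *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*. Prentice-Hall.

L. van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

L. van den Dries (2005). Limit sets in o-minimal structures. In *O-minimal Structures, Proc. RAAG Summer School Lisbon 2003*, Cuvillier.

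L. van den Dries and C. Miller (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 19–56.

T. G. Kolda, R. M. Lewis and V. Torczon (2003). Optimization by direct search: new perspectives on some classical and modern methods. *SIAM Rev.* 45, 385–482.

J. C. Lagarias, J. A. Reeds, M. H. Wright and P. E. Wright (1998). Convergence properties of the Nelder–Mead simplex method in low dimensions. *SIAM J. Optim.* 9, 112–147.

J.-M. Lion and P. Speissegger (2004). A geometric proof of the definability of Hausdorff limits. *Selecta Math.* 10, 377–390.

D. Marker and C. Steinhorn (1994). Definable types in o-minimal theories. *J. Symbolic Logic* 59, 185–198.

M. J. D. Powell (1975). Convergence properties of a class of minimization algorithms. In *Nonlinear Programming 2*, Academic Press, 1–27.

V. Torczon (1997). On the convergence of pattern search algorithms. *SIAM J. Optim.* 7, 1–25.

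Y. Yuan (1998). An example of non-convergence of trust region algorithms. In *Advances in Nonlinear Programming*, Kluwer, 205–215.
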